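# The Number of Random Features Needed for Agnostic Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features (RF) make kernel methods scalable, and kernel quantile regression (KQR) has been reported to need no more of them than kernel ridge regression (KRR). We show that it needs polynomially more when the target lies outside the kernel space and error is measured in $L^2$. Let $r<1/2$, $\gamma$ and $\alpha$ be the source, capacity and compatibility exponents, with $2r+\gamma\ge1$. From $n$ observations, KRR attains its optimal rate with about $n^{\alpha/(2r+\gamma)}$ features. To attain this rate whenever exact KQR does, KQR with random features (KQR-RF) needs order
$$n^{(\alpha+\min\{1-2r,\ \gamma/2\})/(2r+\gamma)}$$
features, even if an oracle tunes its penalty. When $4r+\gamma\ge2$ this number is also sufficient, with no logarithmic gap. For general bounded features, it follows that a sublinear budget preserves the rate exactly when $4r+\gamma>2$. We also prove that the agnostic rate stated by Wang and Feng (2024) holds in $L^p$, $1\le p\le2$, exactly for $p\le1+2r$. Their $L^2$ bound therefore fails for every $r<1/2$, and the $L^2$ error can diverge when $r<1/6$.

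## 1 Introduction

Kernel methods are a standard tool of nonparametric regression, but an exact fit works with an $n\times n$ Gram matrix. Random features (Rahimi and Recht, 2007) replace the kernel by an average of $M$ rank-one kernels. The main theoretical task is to find the smallest $M$ that keeps the accuracy of the exact estimator.

For the squared loss, sufficient budgets are known both in the realizable setting, where the target belongs to the reproducing kernel Hilbert space (RKHS), and in the agnostic setting, where it need not (Rudi and Rosasco, 2017; Li et al., 2023). Wang and Feng (2024) carried this analysis over to the check loss. They state that the same budgets give the same rates, for both the excess risk and the $L^2$ error.

The expected check loss, however, is quadratic only near the target. In the agnostic setting the RKHS norm of the estimator can grow with $n$, so a small relative change of the kernel can move the fit out of the quadratic region. *How many random features does quantile regression need to retain the accuracy of the exact kernel estimator?*

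### 1.1 Our Contributions

**A larger feature budget is necessary.** We construct problems on which exact KQR attains the optimal $L^2$ rate, while KQR-RF misses it by a polynomial factor at the ridge regression budget. No choice of penalty restores the rate (Theorem 3.9). The responses are bounded, the noise is independent of the input, and both plain and leverage score sampling are covered.

**A matching upper bound.** We bound the $L^2$ distance between KQR-RF and exact KQR on the same sample (Theorem 3.8). This determines the necessary and sufficient budget when $4r+\gamma\ge2$ (Corollary 3.10). When $4r+\gamma<2$ we do not determine the threshold, but we show that for general bounded features it exceeds $n$.

**The range of validity of the known rate.** We confirm the excess risk bound of Wang and Feng for $r<1/2$ and disprove their $L^2$ bound on a single fixed distribution. We find the worst-case $L^p$ error of their estimator, up to logarithms, for $1+2r\le p\le2$ (Theorem 3.7).

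### 1.2 Related work

**Random feature approximation.** Rahimi and Recht (2008), Bach (2017), Sun et al. (2018) and Li et al. (2021) bound the excess risk of RF estimators with Lipschitz losses. Chang et al. (2026) treat smoothed quantile regression with random features for $r\in[1/2,1]$. Cortes et al. (2010), Sutherland and Schneider (2015) and Christmann et al. (2018) bound the change of a kernel predictor in terms of the change of its kernel.

**Agnostic kernel learning.** Wang (2026) extends the guarantees for KRR with random features (KRR-RF) to rougher targets and to noise with finitely many moments. Kalogridis (2026) proves $L^2$ rates for exact kernel M-estimators, including KQR, under an embedding of the source space into $L^\infty$. Like Wang and Feng, we assume no such embedding.

**Excess risk and estimation error.** Steinwart and Christmann (2011) and Madrid Padilla and Chatterjee (2022) give calibration inequalities for the check loss. Köhler (2023) studies when risk consistency implies $L^p$ consistency. It is well known that a small check risk alone does not force a small $L^2$ error. Our lower bounds show that KQR exhibits this gap, and that feature sampling alone can create it.

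## 2 Methodology

### 2.1 Preambles

Fix $\tau\in(0,1)$ and put $\tau_0=\min\{\tau,1-\tau\}$. The data $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a separable metric space equal to the support of the marginal $\rho_{\mathcal X}$. The target $f^*$ is the conditional $\tau$-quantile. We write $\|\cdot\|_p$ for the norm of $L^p(\rho_{\mathcal X})$, and $P$ and $P_n$ for population and sample averages. With $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$, set
$$\ell_f(x,y)=\rho_\tau(y-f(x))-\rho_\tau(y-f^*(x)).$$
The excess risk of $f$ is $P\ell_f$.

### 2.2 Kernel Quantile Regression

Given a kernel $k$ and a penalty $\mu>0$, KQR minimizes $P_n\ell_f+\mu\|f\|_k^2$ over the RKHS of $k$. The unique minimizer is characterized by
$$f=\frac1{2n\mu}\sum_{i=1}^na_i\,k(x_i,\cdot),\qquad a_i\in\partial\rho_\tau(y_i-f(x_i))\subseteq[\tau-1,\tau].\tag{1}$$
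Thus $a_i=\tau$ at a positive residual and $a_i=\tau-1$ at a negative one.

### 2.3 KQR with Random Features

Let $K(x,x')=\int\phi_\omega(x)\phi_\omega(x')\,d\pi(\omega)$ for a probability measure $\pi$. Given a density $q$ with respect to $\pi$, draw $\omega_1,\dots,\omega_M$ from $q\,d\pi$, independently of each other and of the data. Put
$$K_M(x,x')=\frac1M\sum_{j=1}^M\frac{\phi_{\omega_j}(x)\phi_{\omega_j}(x')}{q(\omega_j)}.$$
Its RKHS is $\mathcal H_M$, with norm $\|\cdot\|_M$. The KQR-RF estimator $\hat f_{M,\mu}$ solves (1) with $k=K_M$. The value $M=\infty$ stands for $k=K$. A *problem* is a triple $(\rho,\phi,\pi)$.

## 3 Theoretical Guarantee

We first state the assumptions and recall the existing claim. We then determine what holds without further conditions, and finally turn to the number of features. Throughout,
$$0<r<\tfrac12,\qquad 1-2r\le\gamma\le\alpha\le1,\qquad \lambda=n^{-1/(2r+\gamma)},\qquad e_n=\lambda^{2r}.$$
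Thus $e_n=n^{-2r/(2r+\gamma)}$ is the usual optimal rate, $n\lambda\ge1$, and $ne_n=\lambda^{-\gamma}$. We abbreviate $\hat f_M=\hat f_{M,\lambda}$ and $\hat f=\hat f_{\infty,\lambda}$.

**Definition 3.1 (Operators and effective dimension).** Let $L$ and $L_M$ be the integral operators of $K$ and $K_M$ on $L^2(\rho_{\mathcal X})$. Set $\mathcal N(\mu)=\operatorname{Tr}L(L+\mu)^{-1}$, and define $\mathcal N_M$ from $L_M$ in the same way.

**Assumption 3.2 (Bounded features).** The map $(x,\omega)\mapsto\phi_\omega(x)$ is continuous and $|\phi_\omega(x)|\le\kappa$.

**Assumption 3.3 (Source condition).** $f^*=L^rg^*$ with $\|g^*\|_2\le R$.

**Assumption 3.4 (Capacity condition).** $\mathcal N(\mu)\le Q^2\mu^{-\gamma}$ for all $\mu>0$.

**Assumption 3.5 (Compatibility condition).** $\|(L+\mu)^{-1/2}\phi_\omega\|_2^2\le F\mu^{-\alpha}$ for all $\omega$ and $\mu>0$.

**Assumption 3.6 (Self-calibration condition).** The conditional density of $y$ is at most $c_1$. Its distribution function satisfies $|F_{y|x}(f^*(x)+t)-\tau|\ge c_2|t|$ for $|t|\le\varepsilon$.

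These are the assumptions of Wang and Feng, except that the last is slightly weaker. Our examples have *uniform noise*: $y-f^*(x)$ is independent of $x$ and uniform on $[-\tau,1-\tau]$. They therefore satisfy the stronger version too.

All results cover two sampling schemes.

- *Plain sampling* takes $q\equiv1$. Bounded features always satisfy Assumption 3.5 with $\alpha=1$.
- *Leverage score sampling* takes $q(\omega)=\|(L+\lambda)^{-1/2}\phi_\omega\|_2^2/\mathcal N(\lambda)$. For this scheme Assumption 3.5 is not needed, and $\alpha$ stands for $\gamma$.

Three budgets will appear:
$$M_0=n^{\frac{\alpha}{2r+\gamma}},\qquad M_1=n^{\frac{\alpha+1-2r}{2r+\gamma}},\qquad M_2=n^{\frac{\alpha+\gamma/2}{2r+\gamma}}.$$
They satisfy
$$M_1=M_0e_n/\lambda,\qquad (M_1/M_2)^2=e_n/(n\lambda^2)=\lambda^{4r+\gamma-2}.\tag{2}$$
Constants $C$ may depend on $\tau$, the exponents, the constants in the assumptions and a confidence level $\delta$. They never depend on $n$ or $M$.

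### 3.1 Existing Learning Rates for KQR-RF

Theorems 3.9 and 3.13 and Corollary 3.16 of Wang and Feng (2024) state that, for $M\gtrsim M_0$ and with probability close to one,
$$P\ell_{\hat f_M}\asymp\|\hat f_M-f^*\|_2^2=O(e_n\log^2n).\tag{3}$$
Their Lemma B.8 applies the self-calibration inequality to increments of arbitrary size, although it is assumed only for small ones. For $r<1/2$ this step cannot be repaired.

### 3.2 Worst-Case Learning Rates

**Theorem 3.7 (Critical exponent).** Let $1\le p\le2$.

(i) Under Assumptions 3.2–3.6, let $\delta\in(0,1)$, $n\ge2$ and $CM_0\log n\le M\le\infty$. With probability at least $1-\delta$,
$$P\ell_{\hat f_M}\le Ce_n,\qquad \|\hat f_M-f^*\|_p\le C\sqrt{e_n}\;\lambda^{-(p-1-2r)_+/(2p)}.$$

(ii) There is one problem, depending only on $r$ and $\tau$, with uniform noise and $|y|\le2$, that satisfies Assumptions 3.2–3.6 and has the following property. For some $c>0$ and every sequence $M\in[M_0,\infty]$, with probability tending to one,
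$$\|\hat f_M-f^*\|_p\ge c\sqrt{e_n}\;\lambda^{-(p-1-2r)/(2p)}(\log n)^{-10}.$$

The rate $\sqrt{e_n}$ thus holds in $L^{1+2r}$ and in no stronger Lebesgue norm. Up to logarithms, the worst-case squared $L^2$ error is
$$n^{-(6r-1)/(4r+2\gamma)}.$$
This contradicts (3) for every $r<1/2$, and it diverges for $r<1/6$.

### 3.3 Refined Analysis: The Number of Random Features

Part (ii) includes $M=\infty$, so no budget gives the optimal $L^2$ rate on every problem. What can be asked of random features is that they succeed whenever the exact kernel does. The next two theorems determine the cost of this.

**Theorem 3.8 (Upper bound).** Under Assumptions 3.2–3.6, let $\delta\in(0,1)$, $n\ge2$ and $M\ge CM_0\log n$. With probability at least $1-\delta$,
$$\|\hat f_M-\hat f\|_2^2\le Ce_n\left(1+\sqrt{\frac{M_1}{M}}+\frac{M_1}{M_2}\right).$$

**Theorem 3.9 (Lower bound).** For every $A\ge100$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $M_0\log n\le M\le cM_1$, and put
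$$G=\min\{(M_1/M)^{1/2},\ (M_2/M)^2\}.$$
There is a problem with uniform noise and $|y|\le4$, satisfying Assumptions 3.2–3.6 with $\kappa=1$, $R=10$, $Q^2=6$ and $F=8$, such that:

(i) $\Pr(\|\hat f-f^*\|_2^2>te_n)\le1/A+C/t$ for all $t>0$, where $C$ does not depend on $A$;

(ii) with probability at least $1/3$,
$$\|\hat f_M-f^*\|_2^2\ge cGe_n\qquad\text{and}\qquad\inf_{\mu>0}\|\hat f_{M,\mu}-f^*\|_2^2\ge\min\{A,cG\}\,e_n.$$

By (2), both theorems give the order $e_n\sqrt{M_1/M}$ on their common range whenever $4r+\gamma\ge2$ or $M\le M_2^2/M_1=n\lambda^{1-\alpha}$. For $\alpha=1$ the second condition is simply $M\le n$.

Call a sequence $M=M(n)\ge M_0\log^2n$ *rate preserving* if
$$\|\hat f-f^*\|_2^2=O_P(e_n)\quad\Longrightarrow\quad\|\hat f_M-f^*\|_2^2=O_P(e_n)$$
for every sequence of problems satisfying the assumptions with common constants.

**Corollary 3.10 (Feature threshold).**

(a) If $4r+\gamma\ge2$, then $M$ is rate preserving if and only if $M\gtrsim M_1$.

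(b) If $4r+\gamma<2$, every rate preserving sequence satisfies $M\gtrsim M_2$.

(c) For $\alpha=1$, a rate preserving sequence $M=o(n)$ exists if and only if $4r+\gamma>2$.

The necessity statements remain true if KQR-RF may choose its penalty with knowledge of $f^*$.

For example, at $r=1/4$ and $\gamma=\alpha=1$, ridge regression attains its rate with about $n^{2/3}$ features. Quantile regression needs order $n$.

## 4 Comparisons to Related Work

Table 1 lists the budgets for $r<1/2$. When $\tau=1/2$, the noise in Theorem 3.9 is centered and bounded. KRR-RF then estimates the same function, and the separation is due to the loss alone.

*Table 1. Budgets $M=n^{\theta/(2r+\gamma)}$, with logarithms omitted.*

| Method | Guarantee at rate $e_n$ | $\theta$ | Status |
|---|---|---|---|
| KRR-RF (Li et al., 2023) | $L^2$ error | $1$ (plain), $\gamma$ (leverage) | sufficient |
| KQR-RF (Wang and Feng, 2024) | excess risk | $\alpha$ | sufficient, reproved here |
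| KQR-RF (Wang and Feng, 2024) | $L^2$ error | $\alpha$ | fails for every budget |
| **KQR-RF, $4r+\gamma\ge2$** | $L^2$ rate preserved | $\alpha+1-2r$ | necessary and sufficient |
| **KQR-RF, $4r+\gamma<2$** | $L^2$ rate preserved | $\alpha+\gamma/2$ | necessary |

We now sketch the proofs and record the ideas taken from earlier work.

**A nearly flat direction.** A large residual exerts a constant force in (1). We balance two such forces on rare inputs, so that the risk is nearly flat along one feature. Two further forces cancel under the exact kernel. Sampling unbalances them by a relative amount $\sqrt{M_0/M}$, and the fit then moves a distance $\sqrt{M_1/M}$ along the flat direction. Misleading a convex loss with a few weighted points is in the spirit of Long and Servedio (2010).

**Only small residuals matter.** We transfer $\hat f$ to $\mathcal H_M$ by a Monte Carlo lift followed by a ridge correction, building on Rahimi and Recht (2008) and Bach (2017). The transfer error affects the optimality conditions only where it exceeds the residual. A leave-one-out argument of the type used by Bousquet and Elisseeff (2002) shows that this is rare. The step reflects the observation of Li et al. (2007) that interpolated points count the degrees of freedom of KQR. The underlying risk bound uses the offset symmetrization of Liang et al. (2015).

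## 5 Conclusion

In the agnostic setting, the ridge regression budget controls the excess risk of KQR-RF but does not preserve the $L^2$ accuracy of exact KQR. When $4r+\gamma\ge2$, the missing factor is exactly of order $n^{(1-2r)/(2r+\gamma)}$. The threshold for $4r+\gamma<2$ remains open. Our lower bounds use purpose-built kernels, and particular kernels may need fewer features.

## A Proofs of the Upper Bounds

Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Then
$$h(s+t)\le2h(s)+2h(t),\qquad 2h(t)\le t^2\le2h(t)\max\{1,|t|\}.\tag{4}$$
We have $E[\ell_f\mid x]=\int_0^{f(x)-f^*(x)}(F_{y|x}(f^*(x)+t)-\tau)\,dt$. With $c_3=c_2\min\{1,\varepsilon\}$, Assumption 3.6 therefore gives
$$c_3\,Ph(f-f^*)\le P\ell_f\le\tfrac{c_1}2\|f-f^*\|_2^2.\tag{5}$$

### A.1 Risk Bounds

**Lemma A.1.** Let $k$ be a kernel with $k(x,x)\le\bar\kappa^2$ and effective dimension $\mathcal N_k$, and let $n\mu\ge1$. Let $f_0$ minimize $\|g-f^*\|_2^2+\mu\|g\|_k^2$ over $g$, with minimum value $\mathcal A$. Under Assumption 3.6, the solution $f$ of (1) satisfies
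$$\max\big\{E[P\ell_f+\mu\|f\|_k^2],\ E[-P_n\ell_f]\big\}\le C\big(\mathcal A+\mathcal N_k(\mu)/n\big),$$
where $C$ depends only on $\bar\kappa$, $c_1$ and $c_3$.

*Proof.* Put $b_0=\min\{1,c_3\}/4$, $d_g=\ell_{f_0+g}-\ell_{f_0}$, and
$$\Xi=\sup_g\big[(P-P_n)d_g-b_0Ph(g)-b_0\mu\|g\|_k^2\big].$$
We first show that $E\Xi\le C\mathcal N_k(\mu)/n$.

By Jensen's inequality we may replace $P$ by the average $P_n'$ over an independent sample. Write
$$(P_n'-P_n)d_g-b_0P_n'h(g)=(P_n'-P_n)\big(d_g-\tfrac{b_0}2h(g)\big)-\tfrac{b_0}2(P_n'+P_n)h(g).$$
The function in the first bracket is $3/2$-Lipschitz in $g(x)$. Symmetrize, apply Lemma C.1, and use Jensen's inequality to replace the signs by independent standard Gaussians $\xi_i$. With $b_1=3\sqrt{\pi/2}/b_0$, this gives
$$E\Xi\le b_0\,E\sup_g\Big[\frac{b_1}n\sum_i\xi_ig(x_i)-P_nh(g)-\mu\|g\|_k^2\Big].$$

Condition on the inputs. Let $\Gamma=(k(x_i,x_j))_{i,j}/(n\mu)$ and $S=\Gamma(\Gamma+I)^{-1}$. For $v\in[-1,1]^n$ we have $h(t)\ge v_it-v_i^2/2$, so the last supremum is at most
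$$\frac{|v|^2}{2n}+\frac{|\Gamma^{1/2}(b_1\xi-v)|^2}{4n}.$$
Let $v$ be the coordinatewise projection of $b_1S\xi$ onto $[-1,1]$, and put $v'=b_1S\xi-v$. Then $b_1\xi-v=b_1(I-S)\xi+v'$, and
$$E|v|^2\le b_1^2\operatorname{Tr}S,\qquad E|\Gamma^{1/2}(I-S)\xi|^2\le\operatorname{Tr}S.$$
The map $\xi\mapsto\Gamma^{1/2}v'$ is odd and Lipschitz. Its Jacobian is $b_1\Gamma^{1/2}JS$, where $J$ is diagonal with entries $\mathbf 1\{b_1|(S\xi)_i|>1\}$. The Gaussian Poincaré inequality, $\|S\|\le1$ and Chebyshev's inequality give
$$E|\Gamma^{1/2}v'|^2\le b_1^2\sum_i\Gamma_{ii}\Pr(b_1|(S\xi)_i|>1)\le b_1^4\bar\kappa^2\operatorname{Tr}S.$$
Finally, $E\operatorname{Tr}S\le\mathcal N_k(\mu)$ by concavity of $B\mapsto\operatorname{Tr}B(B+\mu)^{-1}$, applied to the empirical covariance operator. This proves the bound on $E\Xi$.

Now put $Z=P\ell_f+\mu\|f\|_k^2$, which is bounded by (1). Taking $g=f-f_0$ in $\Xi$ and using (4) and (5),
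$$E(P-P_n)\ell_f\le E\Xi+\tfrac12EZ+\mathcal A.$$
Minimality of $f$ gives $EZ\le E(P-P_n)\ell_f+C\mathcal A$. Together these bound $EZ$ and $E(P-P_n)\ell_f$ as required. The second claim follows because $-P_n\ell_f\le(P-P_n)\ell_f$. ∎

Write $\varphi_\omega=\phi_\omega/\sqrt{q(\omega)}$. Under either scheme, $\|(L+\lambda)^{-1/2}\varphi_\omega\|_2^2\le CM_0$. Features with $q(\omega)=0$ vanish identically, so $EK_M=K$. Define the event
$$\mathcal G=\Big\{L+\lambda\preceq2(L_M+\lambda),\quad\mathcal N_M(\lambda)\le C\lambda^{-\gamma},\quad\sup_xK_M(x,x)\le C\Big\}.$$
For suitable constants and $M\ge CM_0\log n$, it has probability at least $1-\delta/2$. The first condition follows from Lemma C.2. The others follow from Markov's inequality, since $E\mathcal N_M(\lambda)\le\mathcal N(\lambda)$ and $E[1/q(\omega_1)]\le1$.

On $\mathcal G$, the value $\mathcal A$ for $K_M$ is $\lambda\langle f^*,(L_M+\lambda)^{-1}f^*\rangle\le2R^2e_n$. For $K$ it is at most $R^2e_n$. Lemma A.1 yields
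$$E[P\ell_{\hat f}+\lambda\|\hat f\|_K^2]\le Ce_n,\qquad E\,\mathbf 1_{\mathcal G}[P\ell_{\hat f_M}+\lambda\|\hat f_M\|_M^2]\le Ce_n.\tag{6}$$

*Proof of Theorem 3.7(i).* Let $g=\hat f_M-f_0$, with $f_0$ as in Lemma A.1. By (4)–(6) and Markov's inequality, with probability at least $1-\delta$,
$$P\ell_{\hat f_M}+Ph(g)+\|f_0-f^*\|_2^2\le Ce_n,\qquad\|g\|_\infty\le C\sqrt{e_n/\lambda}.$$
Splitting according to whether $|g|\le1$ gives
$$\|g\|_p\le(2Ph(g))^{1/2}+\big(2Ph(g)\|g\|_\infty^{p-1}\big)^{1/p}.$$
Substituting $e_n=\lambda^{2r}$ finishes the proof. ∎

### A.2 Leave-One-Out Bounds

For $s\in[\tau-1,\tau]$, let $f^s$ minimize
$$\frac1n\sum_{i\ge2}\rho_\tau(y_i-f(x_i))-\frac snf(x_1)+\lambda\|f\|_K^2.$$
These functions do not depend on $y_1$, and $f^0$ does not depend on $x_1$ either. Let $I_1=[f^{\tau-1}(x_1),f^\tau(x_1)]$, and let $W$ be its length.

**Lemma A.2.**

(a) $0\le W\le\kappa^2/(2n\lambda)$, and $\|f^s-f^0\|_K^2\le W/(2n\lambda)$ for all $s$.

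(b) $\hat f=f^s$ for some $s$. One has $s=\tau$ if $y_1$ lies above $I_1$, and $s=\tau-1$ if it lies below.

(c) There is a constant $C_0$ such that $EW\le Ce_n$ whenever $n\lambda\ge C_0$.

*Proof.* Adding the strong convexity inequalities for $f^s$ and $f^t$ gives
$$2n\lambda\|f^s-f^t\|_K^2\le(s-t)(f^s-f^t)(x_1).$$
Hence $f^s(x_1)$ is nondecreasing in $s$. Together with $|f(x_1)|\le\kappa\|f\|_K$, this proves (a). By (1), $\hat f=f^{a_1}$. So $\hat f(x_1)\in I_1$, and the sign of the first residual gives (b).

For (c), put $t_0=\tau_0/(4c_1)$ and choose $C_0$ so that $W\le t_0$. By convexity,
$$Z:=(\ell_{f^0}-\ell_{\hat f})(x_1,y_1)\ge a_1(\hat f-f^0)(x_1)\ge0.$$
Condition on all data except $y_1$. If $|f^0(x_1)-f^*(x_1)|\le t_0$, then $I_1$ lies within $2t_0$ of $f^*(x_1)$. So $y_1$ falls on each side of $I_1$ with probability at least $\tau_0/2$, and by (b) the conditional mean of $Z$ is at least $\tau_0^2W/2$. Therefore
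$$EW\le2\tau_0^{-2}EZ+t_0\Pr(|f^0(x_1)-f^*(x_1)|>t_0).$$
By independence and exchangeability, $EZ=EP\ell_{f^0}-EP_n\ell_{\hat f}$. By (5), the probability is at most $C\,EP\ell_{f^0}$. Now apply Lemma A.1 to $\hat f$ and to $f^0$, which is KQR on $n-1$ points with penalty $n\lambda/(n-1)\le2\lambda$. ∎

### A.3 Error Decomposition

For a finite expansion $f=\sum_ic_iK(z_i,\cdot)$, put $Tf=\sum_ic_iK_M(z_i,\cdot)$. Define
$$Uf=\operatorname*{argmin}_{g\in\mathcal H_M}\big\{\|Tf-f-g\|_2^2+\lambda\|g\|_M^2\big\},\qquad Vf=Tf-f-Uf.$$
Let $E_\omega$ denote expectation over the features. Since $E_\omega\|Tf\|_M^2=\|f\|_K^2$, two expansions of the same $f$ give the same $Tf$ almost surely. All three maps are linear.

**Lemma A.3.** Let $M\ge M_0$, and let $f$ and $x$ not depend on the features. Then
$$E_\omega\mathbf 1_{\mathcal G}\big[\|Vf\|_2^2+\lambda\|Uf\|_M^2\big]\le C\lambda\frac{M_0}M\|f\|_K^2,\qquad E_\omega\mathbf 1_{\mathcal G}\,Vf(x)^2\le C\|f\|_K^2.$$

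*Proof.* Put $u(\omega)=\sum_ic_i\varphi_\omega(z_i)$, so that $E_\omega u^2=\|f\|_K^2$. The function $Tf$ averages $M$ independent copies of $u(\omega)\varphi_\omega$, whose mean is $f$. Thus
$$E_\omega\|(L+\lambda)^{-1/2}(Tf-f)\|_2^2\le C(M_0/M)\|f\|_K^2.$$
The minimum defining $Uf$ equals $\lambda\|(L_M+\lambda)^{-1/2}(Tf-f)\|_2^2$, so the definition of $\mathcal G$ gives the first bound. For the second, on $\mathcal G$ we have $|Vf(x)|\le C(\|Tf\|_M+\|f\|_K+\|Uf\|_M)$. ∎

We use the decomposition
$$\hat f_M-\hat f=g+V\hat f,\qquad g=\hat f_M-T\hat f+U\hat f\in\mathcal H_M.\tag{7}$$

**Lemma A.4.** $E\,\mathbf 1_{\mathcal G}\lambda\|g\|_M^2\le Ce_n\big(M_0/M+1/(n\lambda)\big)$.

*Proof.* If $n\lambda<C_0$, this follows from the triangle inequality, (6) and Lemma A.3. Assume $n\lambda\ge C_0$.

Let $a_i,u_i$ be the coefficients in (1) and the residuals of $\hat f$, and let $a_i',u_i'$ be those of $\hat f_M$. The reproducing property gives
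$$2\lambda\langle g-U\hat f,g\rangle_M=\frac1n\sum_i(a_i'-a_i)\big(u_i-u_i'-V\hat f(x_i)\big).$$
By (1), $(a_i'-a_i)u_i\le0$, $(a_i'-a_i)u_i'\ge0$ and $|a_i'-a_i|\le1$. Consequently
$$\lambda\|g\|_M^2\le\lambda\|U\hat f\|_M^2+\frac1n\sum_i\big(|V\hat f(x_i)|-|u_i|\big)_+.\tag{8}$$
Lemma A.3 and (6) bound the first term. By exchangeability, it remains to bound the summand $i=1$.

Condition on all data except $y_1$. Put $\sigma_s^2=E_\omega\mathbf 1_{\mathcal G}Vf^s(x_1)^2$ and $\sigma=\sup_s\sigma_s$. Above $I_1$ we have $\hat f=f^\tau$ and $u_1=y_1-f^\tau(x_1)$. Integration over these values of $y_1$ thus contributes at most $c_1\sigma_\tau^2/2$. Values below $I_1$ contribute at most $c_1\sigma_{\tau-1}^2/2$, and values in $I_1$ at most $c_1W\sigma$. Hence
$$E\,\mathbf 1_{\mathcal G}\big(|V\hat f(x_1)|-|u_1|\big)_+\le C\,E[\sigma^2+W^2].$$
Apply the second bound of Lemma A.3 to $f^s-f^0$. With Lemma A.2(a), it gives
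$$\sigma^2+W^2\le2\sigma_0^2+CW/(n\lambda).$$
Since $x_1$ is independent of $f^0$ and of the features,
$$E\sigma_0^2=E\,\mathbf 1_{\mathcal G}\|Vf^0\|_2^2\le C\lambda(M_0/M)E\|f^0\|_K^2\le Ce_nM_0/M.$$
Lemma A.2(c) completes the proof. ∎

### A.4 Proof of Theorem 3.8

Combine (2), (4)–(7), Lemmas A.3 and A.4, and Markov's inequality. With probability at least $1-\delta$, the event $\mathcal G$ holds and
$$\|V\hat f\|_2^2+Ph(g)\le Ce_n,\qquad\|g\|_\infty\le C\|g\|_M\le C\big(\sqrt{M_1/M}+M_1/M_2\big).$$
By (4), $\|g\|_2^2\le2Ph(g)(1+\|g\|_\infty)$. The theorem follows from (7). ∎

## B Proofs of the Lower Bounds

The input and feature spaces below are discrete, and the noise is uniform. Unassigned input mass goes to a point where $f^*$ and all features vanish. Unassigned feature probability goes to the zero feature.

### B.1 Optimality Conditions on a Discrete Space

Write $m_z=\rho_{\mathcal X}(\{z\})$, and let $\psi$ be the projection of $\mathbb R$ onto $[\tau-1,\tau]$. For a solution $f$ of (1), put $s_z=n^{-1}\sum_{i:x_i=z}a_i$. Then $f=(2\mu)^{-1}\sum_zs_zk(z,\cdot)$.

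**Lemma B.1.** There are random variables $\Delta_z$, depending only on the data, with $E\Delta_z\le C\sqrt{m_z/n}$ and
$$|s_z-m_z\psi(f^*(z)-f(z))|\le\Delta_z$$
simultaneously for all kernels and penalties.

*Proof.* Let $n_z$ be the number of observations at $z$, and $\hat F_z$ their empirical distribution function. The number $s_z$ lies between $(n_z/n)(\tau-\hat F_z(f(z)))$ and the same expression with the left limit of $\hat F_z$. Also $\tau-F_{y|z}(v)=\psi(f^*(z)-v)$. Take
$$\Delta_z=(n_z/n)\|\hat F_z-F_{y|z}\|_\infty+|n_z/n-m_z|,$$
and apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on $n_z$. ∎

Consider a feature $\phi_k$ with $\pi$-probability $\pi_k$. Let $q_k$ be its probability under the sampling scheme, and let $w_k$ be the number of times it is drawn divided by $Mq_k$. It contributes $w_k\pi_k\phi_k\otimes\phi_k$ to $K_M$, and $Ew_k=1$. For every $g\ne0$,
$$\frac{\langle\phi_k,g\rangle^2}{\langle g,(L+\mu)g\rangle}\le\|(L+\mu)^{-1/2}\phi_k\|_2^2\le\min\Big\{\frac1{\pi_k},\frac{\|\phi_k\|_2^2}\mu\Big\}.\tag{9}$$
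The left inequality is Cauchy–Schwarz. The right one follows from $L\succeq\pi_k\phi_k\otimes\phi_k$.

### B.2 Proof of Theorem 3.7(ii)

For $j\ge4$ put
$$\theta_j=j^{-2},\qquad\lambda_j=2^{-j},\qquad b_j=\theta_j\lambda_j^r,\qquad m_j=\theta_jb_j\sqrt{\lambda_j}/8.$$
Take points $u_j,v_j$ with masses $m_j,\theta_j$ and target values $0,b_j$. Give probability $\theta_j$ to each of the features
$$\phi_j=\mathbf 1_{u_j}+\sqrt{\lambda_j}\,\mathbf 1_{v_j},\qquad\phi_j'=\sqrt{\lambda_j}\,\mathbf 1_{v_j}.$$

The features $\phi_j'$ show that $L\succeq D$, where $D$ multiplies by $\theta_j^2\lambda_j$ at $v_j$ and by zero elsewhere. Since $\|D^{-r}f^*\|_2^2=\sum_j\theta_j^{3-4r}\le1$, Lemma C.3 gives the source condition. For every $a\in(0,1]$, (9) gives
$$\mathcal N(\mu)\le\sup_\omega\|(L+\mu)^{-1/2}\phi_\omega\|_2^2\le\sup_j\min\{j^2,2^{-j/2}/\mu\}\le C_a\mu^{-a}.$$
So the capacity and compatibility conditions hold, and $\mathcal N(\lambda)=o(M_0)$.

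Choose $j$ with $\lambda_j/2<\lambda\le\lambda_j$. Let $w,w'$ be the weights of $\phi_j,\phi_j'$, both equal to one if $M=\infty$. Under plain sampling, $\phi_j$ is drawn with probability $\theta_j$. Under leverage score sampling the probability is at least $1/(2\mathcal N(\lambda))$ for large $n$, by (9) with $g=\mathbf 1_{u_j}$ and $\theta_jm_j\ge\lambda$. Also $nm_j\to\infty$ and $n\theta_jb_j^2\to\infty$. By the Chebyshev and Markov inequalities, with probability tending to one,
$$w\ge\tfrac12,\qquad w'\theta_j\le1,\qquad\Delta_{u_j}\le m_j,\qquad\Delta_{v_j}\le\theta_jb_j/8.$$

For $f=\hat f_M$ and $t=f(u_j)$, equation (1) reads
$$t=\frac{w\theta_j}{2\lambda}\big(s_{u_j}+\sqrt{\lambda_j}\,s_{v_j}\big),\qquad f(v_j)=\sqrt{\lambda_j}\,t+\frac{w'\theta_j\lambda_j}{2\lambda}s_{v_j}.$$
Suppose that $|t|\le H:=\theta_j^2b_j/(20\sqrt{\lambda_j})$. The second equation and Lemma B.1 give
$$|f(v_j)|\le b_j/20+\theta_j\big(9b_j/8+|f(v_j)|\big),$$
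so $|f(v_j)|\le b_j/4$. Hence $s_{v_j}\ge\theta_jb_j/2$ for large $n$. As $s_{u_j}\ge-2m_j$, the first equation gives $t\ge\theta_j^2b_j/(16\sqrt{\lambda_j})>H$, a contradiction. Therefore
$$\|f-f^*\|_p\ge m_j^{1/p}H\ge c\,j^{-10}\lambda^{(r+1/2)/p+r-1/2},$$
which is the stated bound. ∎

### B.3 Proof of Theorem 3.9

**Step 1: construction.** We will choose $\Lambda\ge1$ in terms of $A$, and then small $\eta_1,\eta_2\in(0,1)$. Put
$$\lambda_0=\lambda/\Lambda,\qquad b=\lambda_0^r,\qquad d=\lfloor\lambda_0^{-\gamma}\rfloor,\qquad H=\eta_1\sqrt{M_1/M},$$
$$m=\min\Big\{\frac{\tau b^2}H,\ \eta_2n\lambda^2H^2\Big\},\qquad\beta=\frac{(1-\tau)m-\lambda H}{\tau b^2}.$$
Take $c$ small enough that $M\le cM_1$ implies $H\ge1/(\eta_2\tau_0)$. All statements below are for large $n$, uniformly over the permitted $M$.

By (2), $\lambda H^2\le e_n/\log n=o(b^2)$. Together with $n\lambda\ge1$, this gives
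$$\lambda H\le\tau_0m,\qquad\lambda\le m\le b^2,\qquad0\le\beta\le1/H,\qquad\beta b^2\le m/\tau.\tag{10}$$
Equation (2) also gives $mH^2\ge cGe_n$, after decreasing $c$ if necessary.

The inputs are as follows.

| Point | $z_1$ | $z_2$ | $z_+,z_-$ | $z_3$ | $v_1,\dots,v_d$ |
|---|---|---|---|---|---|
| Mass of each | $m$ | $b^2$ | $1/8$ | $1/8$ | $1/(8d)$ |
| $f^*$ | $0$ | $3$ | $b$ | $(\Lambda\lambda)^r$ | $0$ |

For $k\in\{1,2,3,+,-\}$, abbreviate $\mathbf 1_k=\mathbf 1_{z_k}$ and $s_k=s_{z_k}$. The features are as follows.

| Feature | $\pi$-probability of each |
|---|---|
| $\phi_1=\mathbf 1_1+\beta\mathbf 1_2+\sqrt{\lambda_0}(\mathbf 1_+-\mathbf 1_-)$ | $1/8$ |
| $\phi_2=(\sqrt{\lambda_0}/b)\mathbf 1_2$ | $1/8$ |
| $\phi_\pm=\sqrt{\lambda_0M_0}\,\mathbf 1_\pm$ | $1/(8M_0)$ |
| $\phi_3=\sqrt{\Lambda\lambda}\,\mathbf 1_3$ | $1/8$ |
| $\phi_\sigma=\sqrt{\lambda_0d}\sum_j\sigma_j\mathbf 1_{v_j}$, $\sigma\in\{\pm1\}^d$ | $2^{-d}/8$ |

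The points $z_1,z_2,z_\pm$ produce the instability. The points $z_3$ and $v_j$ rule out large and small penalties.

**Step 2: the assumptions.** All features are bounded by one. We have $L\succeq D$, where $D$ multiplies by $\lambda_0/8$ at $z_2$, by $\lambda_0/64$ at $z_\pm$, by $\Lambda\lambda/64$ at $z_3$, and by zero elsewhere. Since $\|D^{-r}f^*\|_2^2\le72+24$, Lemma C.3 gives the source condition with $R=10$.

On the points $v_j$, the operator $L$ equals $(\lambda_0/64)I$. Its remaining part has rank at most five and trace at most one. So
$$\mathcal N(\mu)\le\min\{5,1/\mu\}+d\min\{1,\lambda_0/\mu\}\le6\mu^{-\gamma}.$$
By (9), $\|(L+\mu)^{-1/2}\phi\|_2^2$ is at most $\min\{8,1/\mu\}$ for $\phi_1,\phi_2,\phi_3$, and at most $8M_0\min\{1,\lambda/\mu\}$ for $\phi_\pm$. For $\phi_\sigma$, direct calculation bounds it by $8d\min\{1,\lambda_0/\mu\}$. Each of these is at most $8\mu^{-\alpha}$.

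**Step 3: the sampled kernel.** We claim that
$$q_\pm\asymp1/M_0,\qquad q_1,q_2,q_3\gtrsim1/M_0,\qquad\sum_\sigma q_\sigma\gtrsim1,$$
with all $q_\sigma$ equal and constants depending only on $\Lambda$ and $\tau$. This is clear for plain sampling.

For leverage score sampling, $\mathcal N(\lambda)\asymp d\asymp M_0$, and the points $v_j$ account for all but at most five of $\mathcal N(\lambda)$. It remains to show that $\pi_k\|(L+\lambda)^{-1/2}\phi_k\|_2^2\asymp1$ for $k=1,2,3,\pm$. This follows from (9) and (10), using respectively
$$g=\mathbf 1_1,\qquad\mathbf 1_2-(\beta b^2/m)\mathbf 1_1,\qquad\mathbf 1_3,\qquad\mathbf 1_++\mathbf 1_-.$$
Note that the last three functions are orthogonal to $\phi_1$.

On the points $v_j$, write the matrix of $K_M$ as $(\lambda_0d/8)\hat\Sigma$. Since $M/M_0\to\infty$ and $M/d\to\infty$, Chebyshev's inequality and Lemma C.4 show that, with probability tending to one,
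$$w_1,w_2,w_3,w_\pm\in[\tfrac12,2],\qquad\hat\Sigma\succeq I/2.\tag{11}$$

The difference $w_--w_+$ averages $M$ independent centered variables, each with variance of order $M_0$ and size $O(M_0)$. By the Berry–Esseen theorem, it exceeds a quarter of its standard deviation with probability tending to $\Pr(N(0,1)>1/4)>0.4$. So there is an event $\mathcal F$, of probability at least $0.39$, on which (11) holds and
$$w_--w_+\ge c_\Lambda\sqrt{M_0/M}.\tag{12}$$
Here $c_\Lambda>0$ does not depend on $\eta_1$ or $\eta_2$.

**Step 4: a scalar equation.** By Lemma B.1 and Markov's inequality, there is an event $\mathcal D$ of probability at least $1-1/A$ on which $\Delta_z\le CA\sqrt{m_z/n}$ at the five points $z_k$. Work on $\mathcal D$.

Let $f$ solve (1) with $\mu\ge\lambda_0$, either for $K$, where all weights equal one, or for $K_M$ on $\mathcal F$. Put $t=f(z_1)$ and $k_\pm=w_\pm\lambda_0/(128\mu)\le1/64$. Then
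$$\frac{16\mu}{w_1}t=s_1+\beta s_2+\sqrt{\lambda_0}(s_+-s_-),$$
$$f(z_2)=\beta t+\frac{w_2\lambda_0}{16\mu b^2}s_2,\qquad f(z_\pm)=\pm\sqrt{\lambda_0}\,t+8k_\pm s_\pm.$$
Since $nb^2\to\infty$, we have $|s_2|\le2b^2$, and so $|f(z_2)-\beta t|\le1$.

If $u+k\psi(u)=v$ with $k\ge0$, then $\psi(u)=\psi(v/(1+k))$. Applying this to $u=b-f(z_\pm)$ and using Lemma B.1,
$$\Big|s_\pm-\frac18\psi\Big(\frac{b\mp\sqrt{\lambda_0}\,t}{1+k_\pm}\Big)\Big|\le2\Delta_{z_\pm}.$$
We obtain
$$\frac{16\mu}{w_1}t=m\psi(-t)+\beta b^2\psi(3-f(z_2))+\frac{\sqrt{\lambda_0}}8\left[\psi\Big(\frac{b-\sqrt{\lambda_0}\,t}{1+k_+}\Big)-\psi\Big(\frac{b+\sqrt{\lambda_0}\,t}{1+k_-}\Big)\right]+\zeta.\tag{13}$$
By (10), $|\zeta|\le CA\sqrt{m/n}\le CA\sqrt{\eta_2}\,\lambda H$. Choose $\eta_2$ so that $|\zeta|\le\lambda H/2$.

The second term on the right of (13) is always at most $\tau\beta b^2=(1-\tau)m-\lambda H$. Equality holds when $t\le H$, because then $f(z_2)\le2$.

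**Step 5: exact KQR is accurate.** Take the exact kernel and $\mu=\lambda$, so that $k_+=k_-$.

If $t>1$, the bracket in (13) is nonpositive and $m\psi(-t)=-(1-\tau)m$. The right side is then at most $-\lambda H/2$, which is impossible. If $t<-1$, the bracket is nonnegative and the right side is at least $m-3\lambda H/2>0$, which is also impossible. Thus $|t|\le1$, and $|\hat f|\le2$ at $z_2$ and $z_\pm$.

At $z_3$ and each $v_j$ the kernel is diagonal, so $\hat f(z)$ is a positive multiple of $s_z$. The responses there lie in $[-2,2]$. If $|\hat f(z)|>2$, every $a_i$ at $z$ would have the sign opposite to $\hat f(z)$, which is impossible.

Hence $\|\hat f-f^*\|_\infty\le5$ on $\mathcal D$, and (4) gives $\|\hat f-f^*\|_2^2\le10Ph(\hat f-f^*)$. Now (5), (6) and Markov's inequality prove part (i). The constant is independent of $A$ by Step 2.

**Step 6: KQR-RF with $\lambda/\Lambda\le\mu\le\Lambda\lambda$.** Work on $\mathcal D\cap\mathcal F$ and suppose that $|t|\le H$. The first two terms on the right of (13) sum to at least $-\lambda H$.

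Both arguments of $\psi$ in the bracket tend to zero, so $\psi$ acts on them as the identity. The bracket is therefore at least
$$\frac{b(k_--k_+)}2-2\sqrt{\lambda_0}H\ge\frac{b(w_--w_+)}{256\Lambda^2}-2\sqrt{\lambda_0}H.$$
Use (12) and the identity $\lambda^{r+1/2}\sqrt{M_0/M}=\lambda H/\eta_1$. The right side of (13) is then at least $(c_\Lambda'/\eta_1-2)\lambda H$, where $c_\Lambda'>0$ does not depend on $\eta_1$. The left side is at most $32\Lambda\lambda H$. Choosing $\eta_1<c_\Lambda'/(34\Lambda)$ gives a contradiction.

So $|t|>H$, and for every $\mu$ in this range
$$\|\hat f_{M,\mu}-f^*\|_2^2\ge mH^2\ge cGe_n.$$

**Step 7: large penalties.** Let $\mu\ge\Lambda\lambda$, $f=\hat f_{M,\mu}$ and $b'=(\Lambda\lambda)^r$. On $\mathcal D\cap\mathcal F$,
$$|f(z_3)|\le|s_3|/8\le|b'-f(z_3)|/64+CA/\sqrt n.$$
Since $n(b')^2\to\infty$, this forces $|b'-f(z_3)|\ge b'/2$. Hence $\|f-f^*\|_2^2\ge\Lambda^{2r}e_n/32$.

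**Step 8: small penalties.** Put $\bar n=n/(8d)$, which tends to infinity. For $\theta>0$ define
$$Z_j=\sum_{i:x_i=v_j}(\tau-\mathbf 1\{y_i\le0\}),\qquad N_j=\#\{i:x_i=v_j,\ |y_i|\le\theta/\sqrt{\bar n}\}.$$
Then $Z_j/\sqrt{\bar n}$ converges in law to $N(0,\tau(1-\tau))$, and $N_j/\sqrt{\bar n}\to2\theta$ in probability.

Call $j$ good if $|Z_j|\ge4\theta\sqrt{\bar n}$ and $N_j\le3\theta\sqrt{\bar n}$. For a small $\theta$ depending only on $\tau$, each $j$ is good with probability at least $0.995$. By Markov's inequality, at least half of the indices are good with probability at least $0.99$. Work on this event and on $\mathcal F$.

Let $\mu\le\lambda_0$ and $f=\hat f_{M,\mu}$. If $|f(v_j)|\le\theta/\sqrt{\bar n}$, then $|ns_{v_j}-Z_j|\le N_j$. Every good $j$ therefore satisfies
$$f(v_j)^2+d^2s_{v_j}^2\ge\theta^2/(64\bar n).$$
By (1), $(f(v_j))_j=\frac{\lambda_0d}{16\mu}\hat\Sigma\,(s_{v_j})_j$. So (11) gives $d^2\sum_js_{v_j}^2\le32^2\sum_jf(v_j)^2$. Consequently
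$$\|f-f^*\|_2^2\ge\frac1{8d}\sum_jf(v_j)^2\ge c_\tau\frac dn\ge\frac{c_\tau}2\Lambda^\gamma e_n,$$
where $c_\tau>0$ depends only on $\tau$.

Finally, fix $\Lambda$ so that $\min\{\Lambda^{2r}/32,\ c_\tau\Lambda^\gamma/2\}\ge A$. The events used in Steps 6–8 do not depend on $\mu$, and they hold together with probability at least $0.39-1/A-0.01>1/3$. This proves part (ii). ∎

### B.4 Proof of Corollary 3.10

By (2), $M_1\le M_2$ exactly when $4r+\gamma\ge2$. Sufficiency in (a) then follows from Theorem 3.8 and the triangle inequality.

For necessity in (a) and (b), suppose that $M/\min\{M_1,M_2\}\to0$ along a subsequence. Then $G\to\infty$ along it. Apply Theorem 3.9 with $A=A_n\to\infty$ so slowly that $n\ge n_0$, $M\le cM_1$ and $cG\ge A_n$. On the resulting problems, exact KQR has squared error $O_P(e_n)$. With probability at least $1/3$, KQR-RF has squared error at least $A_ne_n$ for every penalty.

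For (c), let $\alpha=1$. If $4r+\gamma>2$, then $M_1=o(n)$. If $4r+\gamma\le2$, then $M_1\ge M_2\ge n$. ∎

## C Technical Lemmas

**Lemma C.1 (Contraction with an offset; Meir and Zhang, 2003).** Let $\sigma_i$ be independent uniform signs, and let $\chi_i:\mathbb R\to\mathbb R$ be $B$-Lipschitz. For any real functions $c,t_1,\dots,t_n$ of an index $g$,
$$E\sup_g\Big[c(g)+\sum_i\sigma_i\chi_i(t_i(g))\Big]\le E\sup_g\Big[c(g)+B\sum_i\sigma_it_i(g)\Big].$$

**Lemma C.2 (Consequence of Proposition 6 in Rudi and Rosasco, 2017).** Let $v_1,\dots,v_M$ be independent copies of a random vector $v$ in a separable Hilbert space. Suppose that $L=Ev\otimes v$ has finite trace and that $\|(L+\lambda)^{-1/2}v\|^2\le B$ almost surely, with $B\ge1$. There is an absolute constant $C$ such that, if $M\ge CB\log(2+\operatorname{Tr}L/(\lambda\delta))$, then
$$L+\lambda\preceq2\Big(\frac1M\sum_jv_j\otimes v_j+\lambda\Big)$$
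with probability at least $1-\delta$.

**Lemma C.3 (Comparison of source conditions).** Let $0\preceq D\preceq L$ and $0<r\le1/2$. For every $u$ there is $u'$ with $D^ru=L^ru'$ and $\|u'\|\le\|u\|$.

*Proof.* The Löwner–Heinz inequality gives $D^{2r}\preceq L^{2r}$. By Douglas' factorization lemma, $D^r=L^rB$ for a contraction $B$. ∎

**Lemma C.4 (Consequence of Theorem 4.6.1 in Vershynin, 2018).** If $\sigma^{(1)},\dots,\sigma^{(k)}$ are independent and uniform on $\{\pm1\}^d$ and $k/d\to\infty$, then
$$\Big\|\frac1k\sum_{j=1}^k\sigma^{(j)}\sigma^{(j)\top}-I\Big\|\to0$$
in probability.
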